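# Minimal Supports of Non-Rewritable Queries Are Hard to Count by Size, but Not Always #P-Hard, Unless FPT = #W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sums of minimal supports (WSMS) are responsibility measures that score facts by their contribution to a query answer. They have polynomial data complexity for every ontology-mediated query that can be rewritten into a union of conjunctive queries with inequalities. Bienvenu, Figueira and Lafourcade conjectured that this is the tractability frontier, and that their main measure is #P-hard for all other ontology-mediated queries.

We establish the frontier for the WSMS family as a whole. Assuming FPT ≠ #W[1], the minimal supports of a monotone query can be counted by size in polynomial time if and only if the query is rewritable. This holds in any arity and does not require closure under homomorphisms.

By contrast, the conjectured #P-hardness is false unless FP = #P. It fails for an atomic query with an $\mathcal{ALCIF}$ ontology under the unique name assumption. It also fails for an explicit Datalog query without inequalities, unless 3SAT can be solved in quasi-polynomial time for infinitely many input sizes.

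## 1 Introduction

A responsibility measure explains a query answer by giving a score to each fact of the data. The most studied one is the Shapley value of the game that records whether the query holds, and it is #P-hard already for simple conjunctive queries (Livshits et al. 2021). Bienvenu, Figueira and Lafourcade (2025a) proposed an alternative family, the *weighted sums of minimal supports* (WSMS). Here a fact receives a size-dependent weight from each minimal set of facts that contains it and entails the query.

Their study of ontology-mediated queries (OMQs) shows that all WSMS with efficiently computable weights are tractable in data complexity when the OMQ is $\mathsf{UCQ}^{\neq}$-rewritable (Bienvenu, Figueira, and Lafourcade 2025b, Theorem 4). In §4.2 of that paper, they conjecture that this condition is the exact frontier, and that the measure with weights $1/|S|$ is #P-hard beyond it.

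The evidence for the conjecture comes from regular path queries and from ontologies that express reachability. An analogous statement is true for probabilistic evaluation of homomorphism-closed graph queries (Amarilli and Ceylan 2022). More recent work treats negation, fact relevance, and the minimal supports of Datalog queries (Bienvenu, Figueira, and Lafourcade 2026a; 2026b; Thapa and Staab 2026), but to our knowledge does not decide the conjecture.

### Contributions

We first prove a converse to the tractability theorem for *all monotone queries* (Theorem 3). Assuming FPT ≠ #W[1], all WSMS with efficiently computable weights are tractable for a query exactly when it is $\mathsf{UCQ}^{\neq}$-rewritable. A single fixed weight function witnesses every intractable case. The result covers every OMQ with a first-order ontology, including those with number restrictions and nominals under the unique name assumption. The lower bound concerns weights that reveal the number of supports of each size, and we do not prove it for the weights $1/|S|$.

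We then refute the conjecture, assuming only FP ≠ #P (Theorem 10). The counterexample is an atomic OMQ in $\mathcal{ALCIF}$ under the unique name assumption. If FPT ≠ #W[1], its scores for the weights $1/|S|$ are neither tractable nor #P-hard.

Finally, we show that the failure does not depend on inequality or on diagonalization (Theorem 13). We give an explicit Datalog query for which every positive, efficiently computable weight function yields a problem that is neither tractable nor NP-hard. This assumes that 3SAT cannot be solved in quasi-polynomial time for infinitely many input sizes.

The first result uses the method of linear combinations of homomorphism counts (Chen and Mengel 2016; Curticapean, Dell, and Marx 2017). The closest earlier lower bounds concern a single pattern (Curticapean and Marx 2014), edge-injective homomorphisms (Curticapean, Dell, and Roth 2017), or $m$-edge subgraphs with particular properties (Roth, Schmitt, and Wellnitz 2021). Our task is to rule out cancellation in a sum of patterns about which almost nothing is known.

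### Organization

Sections 2 and 3 give the definitions and state the conjecture. Section 4 establishes the frontier. Sections 5 and 6 present the two counterexamples, and Section 7 concludes.

## 2 Preliminaries

**Databases and Queries.** A *database* (or ABox) $D$ is a finite set of facts. We write $|D|$ for its number of facts and $\mathrm{dom}(D)$ for the set of its *elements*, the constants occurring in it. Its *Gaifman graph* joins two elements when they share a fact. Paths and treewidth refer to this graph.

All queries are Boolean. A query depends only on the facts over some finite signature, and is invariant under the permutations of constants that fix some finite set $C$ pointwise. It is *monotone* if adding facts preserves its truth. A *minimal support* of a monotone query is an inclusion-minimal database satisfying it.

A monotone query is *rewritable* if it is equivalent to a union of conjunctive queries with inequalities ($\mathsf{UCQ}^{\neq}$). This holds exactly when its minimal supports have bounded size.

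**Ontology-Mediated Queries.** An OMQ $(\mathcal T,q)$ consists of a finite first-order ontology and a first-order sentence. It holds in $D$ if every model of $D$ and $\mathcal T$ satisfies $q$. In particular, it holds when $D$ is inconsistent with $\mathcal T$. The *unique name assumption* (UNA) requires distinct constants to denote distinct objects. With or without the UNA, every OMQ is a monotone query.

The description logic $\mathcal{ALCIF}$ has the Boolean concept constructors, existential restrictions, inverse roles and functionality axioms.

**Homomorphism Counts.** We write $\hom(F,D)$ and $\mathrm{inj}(F,D)$ for the numbers of homomorphisms and of injective homomorphisms from $F$ to $D$. They are not required to fix any element. For a partition $\rho$, put $\mu(\rho)=\prod_{B\in\rho}(-1)^{|B|-1}(|B|-1)!$. Summing over the partitions of $\mathrm{dom}(F)$, we have

$$\hom(F,D)=\sum_\rho \mathrm{inj}(F/\rho,D),\qquad \mathrm{inj}(F,D)=\sum_\rho\mu(\rho)\hom(F/\rho,D).\tag{1}$$

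For pairwise non-isomorphic $F$, the functions $\hom(F,\cdot)$ are linearly independent, and so are the functions $\mathrm{inj}(F,\cdot)$ (Lovász 1967). Sums over patterns $F$ always range over isomorphism types.

**Complexity.** We consider data complexity and polynomial-time Turing reductions. The assumption FPT ≠ #W[1] says that $k$-cliques cannot be counted in time $f(k)\,n^{O(1)}$ for any computable $f$. It implies FP ≠ #P. The next lemma combines known results.

**Lemma 1.** *Let $g_m=\sum_F a_{m,F}\hom(F,\cdot)$, for $m\geq1$, be a computable sequence of finite rational combinations over a fixed finite signature. Suppose that $g_m(D)$ can be computed in time $f(m)|D|^{O(1)}$ with $f$ computable. If the patterns with a non-zero coefficient have unbounded treewidth, then FPT = #W[1].*

*Proof.* We use the argument of Curticapean, Dell and Marx (2017). Given such a pattern $F$, find $m$ with $a_{m,F}\neq0$. By linear independence, we can find databases $H_i$ and rationals $\lambda_i$ such that $\sum_i\lambda_i a_{m,F'}\hom(F',H_i)$ is $1$ for $F'=F$ and $0$ otherwise. Then $\hom(F,D)=\sum_i\lambda_i\,g_m(D\times H_i)$.

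Dalmau and Jonsson (2004) show that counting homomorphisms from a recursively enumerable class of bounded arity and unbounded treewidth, parameterized by the pattern, is not fixed-parameter tractable unless FPT = #W[1]. ∎

## 3 Responsibility Measures & the Conjecture

Let $Q$ be monotone and let $w:\mathbb N\times\mathbb N\to\mathbb Q$ be a *weight function*. The WSMS score of a fact $\alpha\in D$ is the sum of $w(|S|,|D|)$ over the minimal supports $S\subseteq D$ containing $\alpha$. The problem of computing it is denoted $\mathrm{SVC}^w_Q$, or $\mathrm{SVC}^{\mathsf{ms}}_Q$ when $w(m,n)=1/m$. We call $w$ *tractable* if it is computable in polynomial time from arguments in unary.

Let $\#^{\mathsf{fms}}_Q(m,D)$ be the number of minimal supports in $D$ with exactly $m$ facts. Among these, $\#^{\mathsf{fms}}_Q(m,D)-\#^{\mathsf{fms}}_Q(m,D\setminus\{\alpha\})$ contain $\alpha$. Hence $\mathrm{SVC}^w_Q$ reduces to $\#^{\mathsf{fms}}_Q$ for every tractable $w$.

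We call $w$ *size-revealing* if the converse reduction exists for every $Q$. An example is $w(m,n)=2^{-mn}$, which ranks facts by their smallest supports first. The digits of a score in base $2^{|D|}$ count the supports of each size that contain the fact. Summing the $m$-th digits over all facts gives $m\cdot\#^{\mathsf{fms}}_Q(m,D)$. The same applies to $1+2^{-mn}$, which ranks facts by their number of supports first.

For the weights $1/m$, the scores add up to the total number of non-empty minimal supports.

**Conjecture 2** (Bienvenu, Figueira, and Lafourcade 2025b, §4.2)**.** *For every non-rewritable OMQ $Q$, the problem $\mathrm{SVC}^{\mathsf{ms}}_Q$ is #P-hard.*

## 4 Data Complexity: The Tractability Frontier

### 4.1 Theorem Statement and Proof Idea

**Theorem 3.** *Assume FPT ≠ #W[1]. For every monotone query $Q$, the following are equivalent:*

- *(a) $Q$ is $\mathsf{UCQ}^{\neq}$-rewritable;*
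- *(b) $\#^{\mathsf{fms}}_Q$ is in FP;*
- *(c) $\mathrm{SVC}^w_Q$ is in FP for every tractable $w$;*
- *(d) $\mathrm{SVC}^w_Q$ is in FP for some size-revealing $w$.*

The implication from (a) to (b) is the known upper bound, obtained by enumerating subsets of bounded size. Section 3 shows that (b), (c) and (d) are equivalent. We must prove that (b) implies (a). It is not enough to find one minimal support whose copies are hard to count.

**Example 4.** Let $Q$ say that there are at least $m$ facts over a binary predicate. Its minimal supports are all directed graphs with $m$ edges, including long paths and graphs of large treewidth. Nevertheless, a graph with $n$ edges contains exactly $\binom nm$ of them. △

In this example, the minimal support with the most elements is a matching. We show that such complete cancellation is possible only when the supports with the most elements have no long path.

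**Proposition 5.** *For every finite signature and every $k$, there is an $\ell$ with the following property. Let*

$$g=\sum_H b_H\,\mathrm{inj}(H,\cdot)=\sum_F a_F\hom(F,\cdot),$$

*where every $H$ has the same number $m$ of facts and every $b_H\geq0$. Let $M$ have the most elements among the patterns with $b_M>0$. If $M$ contains a path on $\ell$ elements, then some $F$ with $a_F\neq0$ has treewidth greater than $k$.*

To prove this, we identify $N$ pairs of distant facts of $M$ to obtain a *template*. We record certain homomorphisms to the template in a univariate polynomial. This polynomial is non-zero because the $b_H$ are non-negative. If all treewidths were at most $k$, its exponents would lie in an interval of length $N/8$. Yet it would have a root of multiplicity at least $N/4$ at $1$, because all the $H$ have the same number of facts.

### 4.2 Finding Long Shortest Paths

The first lemma is the relational form of a theorem of Ding (1992).

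**Lemma 6.** *Fix a finite signature and a number $\ell$. In every infinite sequence of databases without a path on $\ell$ elements, some term has an injective homomorphism to a later one.*

*Proof.* Depth-first search shows that these databases have treedepth below $\ell$. We prove well-quasi-ordering by induction on treedepth, for all finite signatures at once, allowing nullary predicates. There are finitely many databases of treedepth $0$.

In a connected database, choose an element whose deletion lowers the treedepth. Erase it from each fact, recording the erased positions in the predicate. An embedding between two databases transformed in this way extends to the originals, so the connected case follows by induction. A general database is a multiset of connected ones together with a set of nullary facts, so Higman's lemma completes the step. ∎

**Lemma 7.** *For all $k,n$ there is an $\ell$ such that every graph $G$ of treewidth at most $k$ with a path on $\ell$ vertices has a set $Y$ of at most $k+1$ vertices for which $G-Y$ contains a shortest path on $n$ vertices.*

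*Proof.* Root a tree decomposition of width at most $k$, and assign each vertex to the highest bag containing it. Adjacent vertices are assigned to comparable bags. A path $P$ on $\ell$ vertices has treedepth at least $\log_2\ell$. So one branch has at least $(\log_2\ell)/(k+1)$ bags to which a vertex of $P$ is assigned, and these bags are distinct sets.

For large $\ell$, the sunflower lemma gives $(k+2)n+1$ of them whose pairwise intersections all equal one set $Y$. Discard the highest. Each remaining bag has an assigned vertex of $P$, which lies outside $Y$.

Since $P-Y$ consists of at most $k+2$ subpaths, one subpath contains $n$ of these vertices. The first and last of them along the branch are connected in $G-Y$. Every path between them in $G-Y$ meets the $n$ corresponding bags, which are disjoint outside $Y$. ∎

### 4.3 Building the Template

We now begin the proof of Proposition 5. Suppose that every $F$ with $a_F\neq0$ has treewidth at most $k$. By (1), each such $F$ is a quotient of some $H$ with $b_H>0$. Therefore:

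- **(P1)** If $a_F\neq0$, then $F$ has at most $m$ facts and at most $|\mathrm{dom}(M)|$ elements.
- **(P2)** If $F$ has exactly $|\mathrm{dom}(M)|$ elements, then $a_F=b_F\geq0$.

In particular, $M$ has treewidth at most $k$.

Let $r$ be the maximum arity and put $s=256\,r(k+1)$. Fix a connected 4-regular graph $\Gamma$ of girth greater than $s$ (Erdős and Sachs 1963). It has $N>s$ vertices. Let $\gamma_1,\dots,\gamma_{2N}$ be the vertex sequence of an Euler tour, in which each vertex occurs twice.

Lemma 7 gives a set $Y$ of at most $k+1$ elements and a long shortest path in $M-Y$, the Gaifman graph with $Y$ deleted. The *width* of a fact is its number of distinct elements outside $Y$. Label each element of the path by the least width of a fact containing it.

Every sequence of length $t^r$ over $\{1,\dots,r\}$ has an interval whose minimum occurs at least $t$ times. Indeed, either the overall minimum does, or some interval of length $t^{r-1}$ avoids it and we recurse. So, for large enough $\ell$, we can choose a subpath $P$, a number $j$, elements $u_1,\dots,u_{2N}$ in this order on $P$, and facts $e_i\ni u_i$ such that:

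1. every fact meeting $P$ has width at least $j$, and every $e_i$ has width exactly $j$;
2. consecutive $u_i$ are at distance at least $8rN+5$;
3. any two facts $e_i,e_{i'}$ are equal up to a bijective renaming of their elements outside $Y$ that sends $u_i$ to $u_{i'}$ and preserves membership in $P$.

Condition 3 follows from the pigeonhole principle, since the number of possible types depends only on $k$ and the signature.

The *template* $T$ is obtained from $M$ by identifying $e_i$ with $e_{i'}$, position by position, whenever $\gamma_i=\gamma_{i'}$. Let $\kappa:M\to T$ be the quotient map. The facts $e_i$ are pairwise disjoint outside $Y$, so

$$|\mathrm{dom}(T)|=|\mathrm{dom}(M)|-jN.\tag{2}$$

Moreover, $\kappa$ is injective on $Y$ and on the elements of each fact. We regard $Y$ as a subset of $\mathrm{dom}(T)$.

### 4.4 Tight Homomorphisms

A homomorphism $\varphi:F\to T$ is *tight* if:

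- every fact of $T$ has a preimage, and
- for each $v\notin Y$, any two elements of $\varphi^{-1}(v)$ are joined by a chain in which consecutive elements occupy the same position in two facts with the same image.

The map $\kappa$ is tight. Let $\nu(\varphi)$ be the number of elements mapped outside $Y$, and put $\nu_0=|\mathrm{dom}(M)|-|Y|$.

**Lemma 8.** *Let $a_F\neq0$ and let $\varphi:F\to T$ be tight. Then:*

- *(i) $\nu_0-N/8\leq\nu(\varphi)\leq\nu_0$;*
- *(ii) $T$ has at least $N/4$ facts, pairwise disjoint outside $Y$, each of which has at least two preimages.*

*Proof.* The upper bound in (i) follows from (P1) and surjectivity. For the rest, we divide $P$ into regions indexed by the vertices of $\Gamma$, and count the components of $F$ above each region.

*Regions.* Call an element of $T$ *split* if it has several preimages under $\varphi$. By (P1) and (2), at most $jN$ elements are split. So at most $2rN$ elements of $P$ have a split image under $\kappa$. By condition 2, strictly between $u_i$ and $u_{i+1}$ there are four consecutive elements $x_i,x_i',z_i',z_i$ whose images are not split.

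Deleting all $x_i'$ and $z_i'$ divides $P$ into segments $I_1,\dots,I_{2N}$, where $I_i$ contains $u_i$ and its neighbours on $P$. As $P$ is a shortest path, the closed neighbourhoods of these segments in $M-Y$ are pairwise disjoint.

For a vertex $\gamma=\gamma_i=\gamma_{i'}$ of $\Gamma$, with $i\neq i'$, put $J_\gamma=\kappa(I_i\cup I_{i'})$. This set is connected, and condition 3 gives $\kappa^{-1}(J_\gamma)=I_i\cup I_{i'}$. Let $E_\gamma$ be the set of facts of $T$ meeting $J_\gamma$, and let $U_\gamma$ be the set of their elements outside $Y$. The sets $U_\gamma$ are pairwise disjoint, and every fact of $E_\gamma$ has width at least $j$.

*Components.* Divide the facts of $\varphi^{-1}(E_\gamma)$ into connected components, where two facts are adjacent if they share an element not mapped to $Y$. Let $c_\gamma$ be the number of components.

We claim that for every division of these components into two non-empty sides, some fact of $E_\gamma$ has preimages on both sides. Otherwise, tightness would put all preimages of each $v\in J_\gamma$ on one side. Since $J_\gamma$ is connected and every fact has a preimage, this would be the same side for all $v$. But every component contains a preimage of some element of $J_\gamma$, a contradiction.

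We can therefore order the components so that each one after the first contains a fact with the same image as a fact in an earlier component. That image has at least $j$ elements in $U_\gamma$, and each of them has distinct preimages in the two components. Hence

$$\sum_{v\in U_\gamma}\bigl(|\varphi^{-1}(v)|-1\bigr)\ \geq\ j(c_\gamma-1).\tag{3}$$

*Counting components.* Form a graph $A$ whose nodes are the components, over all $\gamma$. For each $i<2N$, join the component containing the preimage of $\kappa(x_i)$ to the one containing the preimage of $\kappa(z_i)$. Delete isolated nodes, and let $n_A$ be the number of remaining nodes.

Outside $\varphi^{-1}(Y)$, the components have connected and pairwise disjoint sets of elements. The two ends of the $i$-th edge contain the preimages of $\kappa(x'_i)$ and $\kappa(z'_i)$, which are adjacent. Thus $A$ is a minor of the Gaifman graph of $F$, and has treewidth at most $k$.

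Also, $A$ maps to $\Gamma$ injectively on edges. So it has girth greater than $s$, degree at most $4$, and between one and four nodes over each $\gamma$.

Deleting at most $(k+1)n_A/s$ nodes leaves $A$ with components of size at most $s$. To see this, repeatedly take a lowest bag whose subtree contains more than $s$ remaining nodes, delete the bag, and set aside the rest of the subtree. By the girth bound, what is left is a forest. Therefore

$$2N-1\ \leq\ n_A+\frac{4(k+1)n_A}{s}\ \leq\ n_A+\frac N{16r},$$

and so $n_A-N\geq N-N/(8r)$. Summing (3) and using (2), we obtain

$$\nu(\varphi)\ \geq\ \nu_0-jN+j(n_A-N)\ \geq\ \nu_0-N/8.$$

This proves (i). Finally, at least $(n_A-N)/3\geq N/4$ vertices $\gamma$ have $c_\gamma\geq2$. Each supplies a fact of $E_\gamma$ with two preimages, which proves (ii). ∎

Next we use the hypothesis that all patterns $H$ have $m$ facts. Let $\pi$ range over the partitions of the *facts* of $F$ in which each block uses one predicate. Let $F/\pi$ be obtained by identifying the facts of each block position by position.

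**Lemma 9.** $\displaystyle g=\sum_{F:\,|F|=m}a_F\sum_\pi\mu(\pi)\hom(F/\pi,\cdot).$

*Proof.* By Möbius inversion, the inner sum counts the homomorphisms from $F$ that are injective on facts. This is the sum of $\mathrm{inj}(F/\rho,\cdot)$ over those $\rho$ for which $F/\rho$ still has $m$ facts.

By (P1), the right-hand side is thus obtained by expanding $\sum_Fa_F\hom(F,\cdot)$ into injective counts and keeping the patterns with $m$ facts. By linear independence, that expansion is $\sum_Hb_H\,\mathrm{inj}(H,\cdot)$, so nothing is discarded. ∎

### 4.5 Putting Everything Together

*Proof of Proposition 5.* Define

$$R(y)=\sum_Fa_F\sum_{\varphi:F\to T\text{ tight}}y^{\nu(\varphi)}.$$

Only patterns with $|\mathrm{dom}(M)|$ elements contribute to the coefficient of $y^{\nu_0}$. By (P2), their contributions are non-negative, and that of $\kappa$ is positive. So $R\neq0$. By Lemma 8(i), $R$ is a power of $y$ times a polynomial of degree at most $N/8$. Its multiplicity at $y=1$ is therefore at most $N/8$.

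We compute $R$ in a second way. Homomorphisms $F/\pi\to T$ correspond to homomorphisms $\varphi:F\to T$ that send each block of $\pi$ to one fact. In this case we call $\pi$ *compatible* with $\varphi$. One of these two maps is tight if and only if the other is, because $\pi$ only identifies elements that are already joined by a chain.

Lemma 9 and linear independence now give

$$R(y)=\sum_{F:\,|F|=m}a_F\sum_{\varphi:F\to T\text{ tight}}R_\varphi(y,\dots,y),\qquad R_\varphi=\sum_{\pi\text{ compatible}}\mu(\pi)\prod_{v\notin Y}y_v^{\,n(\pi,v)},$$

where $n(\pi,v)$ is the number of elements of $F/\pi$ mapped to $v$.

For positive integers $y_v$, consider the ways of giving each element of each $\varphi^{-1}(v)$, $v\notin Y$, a label in $\{1,\dots,y_v\}$. By Möbius inversion, $R_\varphi$ counts the labellings in which no two distinct facts have both the same image and the same labels in corresponding positions.

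Let $e$ be a fact of $T$ with two preimages. If $y_v=1$ for every element $v\notin Y$ of $e$, there is no such labelling. So, when $R_\varphi$ is expanded in the variables $y_v-1$, every monomial contains a variable belonging to $e$. By Lemma 8(ii), if $a_F\neq0$ then every monomial has degree at least $N/4$. Hence $(y-1)^{\lceil N/4\rceil}$ divides $R$, a contradiction. ∎

*Proof of Theorem 3.* Suppose that $Q$ is not rewritable and that $\#^{\mathsf{fms}}_Q$ is in FP. Erase the constants of $C$ from all facts, recording their positions and values in new predicates. This is a bijection on facts, and it makes $Q$ invariant under all isomorphisms. Then

$$g_m=\#^{\mathsf{fms}}_Q(m,\cdot)=\sum_H\frac{\mathrm{inj}(H,\cdot)}{|\mathrm{Aut}(H)|},$$

where $H$ ranges over the minimal supports with $m$ facts. These can be listed effectively, since $H$ is a minimal support exactly when $g_{|H|}(H)=1$.

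For each of the infinitely many $m$ with $g_m\neq0$, choose a minimal support $M_m$ with $m$ facts and as many elements as possible. By minimality, none embeds into another. By Lemma 6, they contain arbitrarily long paths. By Proposition 5, the expansions of the $g_m$ into homomorphism counts involve patterns of unbounded treewidth. Lemma 1 yields FPT = #W[1]. ∎

## 5 Data Complexity: DLs with Functional Roles

We now show that the lower bound of Theorem 3 cannot be raised to #P-hardness.

**Theorem 10.** *Assume FP ≠ #P. Under the UNA, there is a non-rewritable OMQ $Q=(\mathcal T,\exists x\,B(x))$, with $\mathcal T$ in $\mathcal{ALCIF}$, such that $\mathrm{SVC}^w_Q$ is not #P-hard for any tractable $w$. If moreover FPT ≠ #W[1], then $\mathrm{SVC}^{\mathsf{ms}}_Q$ is not in FP.*

If FP = #P, every problem is trivially #P-hard. So Conjecture 2, read with the UNA, is equivalent to FP = #P. The UNA is the setting in which functional roles give rise to inequalities in rewritings. We do not restrict the signature of the ABox.

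### 5.1 Gaps in the Sizes of Minimal Supports

The following diagonalization is in the style of Ladner (1975).

**Lemma 11.** *If FP ≠ #P, there is a computable function $h$ with the following property. Whenever a monotone query $Q$ has, for infinitely many $t$, no minimal support of size in $(t,h(t)]$, the problem $\#^{\mathsf{fms}}_Q$ is not #P-hard.*

*Proof.* Enumerate the predicates, the constants, and the polynomially clocked oracle machines $\mathcal M_1,\mathcal M_2,\dots$. Given $t$, list the finitely many queries $q\in\mathsf{UCQ}^{\neq}$ over the first $t$ predicates and constants with at most $t$ relational atoms per disjunct.

For each such $q$ and each $i\leq t$, the machine $\mathcal M_i$ with oracle $\#^{\mathsf{fms}}_q$ computes a function in FP. We can thus find an input on which it differs from #SAT. Let $h(t)$ exceed $t$ and the lengths of all these runs.

Now fix $i$, and take $t\geq i$ at which $Q$ has a gap, large enough to cover the predicates and constants of $Q$. The minimal supports of size at most $t$ define one of the listed queries $q$. The oracles for $q$ and $Q$ agree on databases with at most $h(t)$ facts. So $\mathcal M_i$ also errs with the oracle for $Q$. ∎

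Fix a deterministic Turing machine with a right-infinite tape that runs forever on empty input and repeatedly enters a *signal* state. After signalling on cell $c$, it computes $h(2^{c^2})$, moves beyond the cell with that number and beyond all visited cells, and signals again. It never repeats a configuration, so a signal on cell $c$ occurs within $2^{O(c)}$ steps.

We encode the machine by tiles in the standard way. There is a finite set $\Theta$ of tiles, with horizontal and vertical compatibility relations, sets $\Theta_{\mathsf r}$ and $\Theta_{\mathsf u}$ of right and upper border tiles, and an initial tile $\theta_0$. Horizontally compatible tiles agree on membership in $\Theta_{\mathsf u}$, and vertically compatible ones on membership in $\Theta_{\mathsf r}$.

A *picture* is a compatibly tiled finite rectangle with $\Theta_{\mathsf r}$ exactly in its last column and $\Theta_{\mathsf u}$ exactly in its top row. A *solution* is a picture with $\theta_0$ at its *origin*, the lower left corner. The encoding ensures that $\theta_0$ occurs nowhere else. It also ensures that the solutions are exactly the space-time diagrams from the start up to a signal, with the head in the upper right corner.

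A picture $\lambda$ gives an ABox $D_\lambda$. It has one individual per cell, roles $\mathsf r$ and $\mathsf u$ leading to the right and upper neighbours, and tiles as concept names. For every large signal position $c$, no solution has $|D_\lambda|$ in $(2^{c^2},h(2^{c^2})]$.

### 5.2 The Ontology

We borrow two devices from Lutz and Wolter (2017): checking grid cells through a colouring, and replacing auxiliary concept names by concepts that an ABox cannot constrain. Put

$$X_i=\exists \mathsf s_i.\neg Z\quad(0\leq i\leq3),\qquad K=\bigsqcup_{i=1}^3\bigl(\exists\mathsf r.\exists\mathsf u.X_i\sqcap\exists\mathsf u.\exists\mathsf r.X_i\bigr).$$

For each tile $\theta$, let $C_\theta$ be the conjunction of $\theta$ with:

- $\exists\mathsf r.(X_0\sqcap\bigsqcup\theta')$, over the tiles $\theta'$ allowed to the right of $\theta$, if $\theta\notin\Theta_{\mathsf r}$;
- $\exists\mathsf u.(X_0\sqcap\bigsqcup\theta')$, over the tiles $\theta'$ allowed above $\theta$, if $\theta\notin\Theta_{\mathsf u}$;
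- $K$, if $\theta\notin\Theta_{\mathsf r}\cup\Theta_{\mathsf u}$.

The TBox $\mathcal T$ declares $\mathsf r,\mathsf r^-,\mathsf u,\mathsf u^-$ functional and the tiles pairwise disjoint. Its other axioms are

$$\top\sqsubseteq X_1\sqcup X_2\sqcup X_3,\qquad C_\theta\sqsubseteq X_0\ \ (\theta\in\Theta),\qquad\theta_0\sqcap X_0\sqsubseteq B.$$

A *clash* is a pair of facts that directly violates functionality or disjointness.

**Lemma 12.** *The minimal supports of $Q=(\mathcal T,\exists x\,B(x))$ are the single $B$-facts, the clashes, and the copies of $D_\lambda$ for solutions $\lambda$.*

*Proof.* The first two kinds clearly entail $Q$. In a model of $\mathcal T$ and $D_\lambda$, induction from the upper right corner puts every cell in $X_0$, so the origin is in $B$.

In a clash-free ABox, an individual is the origin of at most one homomorphic image of a picture. Indeed, following $\mathsf r$ and $\mathsf u$ up to the border tiles determines the dimensions, the cells and their tiles. Such an image is injective, since different cells are origins of subpictures with different dimensions. It also follows that none of the listed sets properly contains another.

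It remains to build a countermodel for an ABox $D$ that contains none of them. Take all individual names as the domain. Interpret the tiles, $\mathsf r$ and $\mathsf u$ as in $D$, and leave $B$ empty. Choose $*\notin\mathrm{dom}(D)$, and let $Z$ hold everywhere except at $*$. We can give each $X_i$ any desired extension by adding $\mathsf s_i$-edges to $*$, whatever $Z$-facts and $\mathsf s_i$-facts $D$ contains.

Join $\mathsf u(\mathsf r(a))$ to $\mathsf r(\mathsf u(a))$ whenever both exist and differ. As the roles are partial injections, the resulting graph has degree at most two. Let $X_1,X_2,X_3$ be a proper colouring of it. Then $K$ holds at $a$ exactly when these two individuals exist and coincide. Let $X_0$ be the least set closed under the axioms $C_\theta\sqsubseteq X_0$.

By induction on the construction of $X_0$, every $a\in X_0$ is the origin of a picture in $D$. If $a$ has a border tile, it forms a single cell or extends a row or a column. Otherwise, the pictures at $\mathsf r(a)$ and $\mathsf u(a)$ both contain the unique picture at $\mathsf u(\mathsf r(a))=\mathsf r(\mathsf u(a))$, so together with $a$ they form a picture. Since $D$ contains no solution, $\theta_0\sqcap X_0$ is empty, and we have a countermodel. ∎

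*Proof of Theorem 10.* By Lemma 12, $Q$ has arbitrarily large minimal supports and has the gaps required by Lemma 11. As $\mathrm{SVC}^w_Q$ reduces to $\#^{\mathsf{fms}}_Q$, it is not #P-hard.

For the last assertion, take a solution $\lambda$ and any ABox $D$. A copy of a solution $\lambda'$ in $D\times D_\lambda$ projects to a homomorphism $D_{\lambda'}\to D_\lambda$. This map preserves the origin, so $\lambda'=\lambda$ and the map is the identity.

Hence the number of minimal supports in $D\times D_\lambda$ is $\hom(D_\lambda,D)$ plus the number of clashes, which is easy to compute. The grids $D_\lambda$ have unbounded treewidth. So if $\mathrm{SVC}^{\mathsf{ms}}_Q$ is in FP, Lemma 1 gives FPT = #W[1]. ∎

Restricting the input to consistent ABoxes does not rescue the conjecture. On these, each copy of a solution is determined by its origin, so all minimal supports of $Q$ can be listed in polynomial time. This also shows that Theorem 3 does not extend to inputs promised to be consistent.

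## 6 From Description Logics to Datalog

Datalog queries are closed under homomorphisms, so they cannot force elements to be distinct as functional roles do. We show that their minimal supports can nevertheless have exponential gaps in size. As usual, inputs use only the extensional predicates. We need a stronger hypothesis than before.

> **(H)** No deterministic quasi-polynomial-time algorithm decides 3SAT correctly on all formulas with $n$ clauses for infinitely many $n$.

**Theorem 13.** *There is a non-rewritable Datalog query $Q$, without constants or inequalities and with predicates of arity at most two, such that under (H), for every positive tractable $w$, the problem $\mathrm{SVC}^w_Q$ is neither in FP nor NP-hard. In particular, it is not #P-hard.*

### 6.1 The Query

We use nested counters in the manner of Stockmeyer (1974). Put $\ell_0=1$ and $\ell_{j+1}=2^{\ell_j}$. A *word of level $j$* is a bit string of length $\ell_j$. We order the $\ell_{j+1}$ words of level $j$ numerically.

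The extensional predicates are the unary $A_0,A_1,B_0,B_1$ and the binary $\mathsf{down},\mathsf{next}$. An element $x$ *carries* the level-0 word $a$ if $A_a(x)$ holds. It carries the level-$(j+1)$ word $a_1\cdots a_L$, where $L=\ell_{j+1}$, if there are elements $c_1,\dots,c_L$, not necessarily distinct, such that:

- the facts $\mathsf{down}(x,c_1)$, $\mathsf{next}(c_i,c_{i+1})$ for $i<L$, and $B_{a_i}(c_i)$ for $i\leq L$ hold;
- each $c_i$ carries the $i$-th word of level $j$.

We call the $c_i$ *cells*. The facts used, recursively, form a *witness*. A *tree witness* uses fresh elements throughout, and each of its elements carries exactly one word.

A *conflict* is an element that carries two distinct words, of equal or different levels. The query $Q$ asks whether there is a conflict.

**Lemma 14.** *$Q$ is definable in Datalog with predicates of arity at most two.*

*Proof.* Consider five relations on pairs of bit strings of equal length: $\mathsf{First}$ (both are all zeros), $\mathsf{Last}$ (both are all ones), $\mathsf{Succ}$ (numerical successor), $\mathsf{Diff}$ (distinct) and $\mathsf{Any}$ (no condition). Each is recognized by a deterministic finite automaton reading pairs of bits. Take disjoint state sets, with transition function $\delta$ and initial state $p_E$ for relation $E$.

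For all relations $E$, states $p$ and bits $a,b$, the program has the following rules:

$$\begin{aligned}
E(x,y)&\leftarrow A_a(x),A_b(y)\qquad\text{if }(a,b)\in E\\
E(x,y)&\leftarrow\mathsf{down}(x,c),\mathsf{down}(y,d),\mathsf{First}(c,d),\mathsf{Run}_{p_E}(c,d)\\
\mathsf{Run}_p(c,d)&\leftarrow B_a(c),B_b(d),\mathsf{Last}(c,d)\qquad\text{if }\delta(p,a,b)\text{ is accepting}\\
\mathsf{Run}_p(c,d)&\leftarrow B_a(c),B_b(d),\mathsf{next}(c,c'),\mathsf{next}(d,d'),\\
&\qquad\mathsf{Succ}(c,c'),\mathsf{Succ}(d,d'),\mathsf{Run}_{\delta(p,a,b)}(c',d')\\
\mathsf{Head}(x,c)&\leftarrow\mathsf{down}(x,c),\mathsf{First}(c,c),\mathsf{Run}_{p_{\mathsf{Any}}}(c,c)\\
\mathsf{Diff}(x,y)&\leftarrow A_a(x),\mathsf{Head}(y,d)\\
\mathsf{Diff}(x,y)&\leftarrow\mathsf{Head}(x,c),\mathsf{Head}(y,d),\mathsf{Diff}(c,d)\\
\mathsf{Goal}&\leftarrow\mathsf{Diff}(x,x).
\end{aligned}$$

By induction on the level, the first four rules derive $E(x,y)$ whenever $x$ and $y$ carry words of equal level related by $E$. By induction on the lower level, the next three derive $\mathsf{Diff}(x,y)$ whenever $x$ carries a word of lower level than one carried by $y$. So a conflict yields $\mathsf{Goal}$.

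Conversely, suppose that every element carries at most one word. Then all rules are satisfied by the following interpretation, in which $\mathsf{Goal}$ is false.

- $E(x,y)$ holds when $x,y$ carry words of equal level related by $E$. In addition, $\mathsf{Diff}(x,y)$ holds when they carry words of different levels.
- $\mathsf{Run}_p(c,d)$ holds when $c,d$ carry the same word and start two $\mathsf{next}$-walks through the successive words of that level up to the last, with bit labels accepted from $p$.
- $\mathsf{Head}(x,c)$ holds when, for some $j$, $c$ carries the first word of level $j$ and $x$ carries a word of level $j+1$. ∎

### 6.2 Easy and Hard Input Sizes

The key observation is that a witness cannot be compressed much without creating a conflict of lower level.

**Lemma 15.** *$Q$ is not rewritable. For every $j\geq4$, it has no minimal support $S$ with $2\ell_j^2<|S|<2^{\ell_j}$.*

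*Proof.* A witness of level $i$ has at most $W_i$ facts, where $W_0=1$ and $W_{i+1}=\ell_{i+1}(W_i+2)$. We have $W_3=544$ and $\ell_4=65536$, so $W_i\leq\ell_i^2$ for $i\geq4$ by induction.

Let $S$ be a minimal support, and let $i$ be least such that $S$ has a conflict between words of level at most $i$. Then $S$ is the union of two witnesses, so $|S|\leq2W_i$. If $i\geq1$, the $\ell_i$ cells of a level-$i$ witness carry distinct words of level $i-1$. By the choice of $i$, they are distinct elements, so $|S|\geq\ell_i$. The cases $i\leq j$ and $i>j$ give the gap.

Finally, add $A_0(x)$ at the root $x$ of a tree witness of level $i\geq1$. The only conflict involves level $i$, so this database contains a minimal support with at least $\ell_i$ facts. ∎

The next reduction encodes paths with forbidden pairs (Gabow, Maheshwari, and Osterweil 1976).

**Lemma 16.** *Given $j$ and a 3CNF formula with $n\geq 1$ clauses, where $6n^2<\ell_j$, we can build in time polynomial in $\ell_j$ a database $D$ and a fact $\alpha$ such that $\alpha$ belongs to a minimal support in $D$ exactly when the formula is satisfiable.*

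*Proof.* Build a directed graph with layers $1,\dots,\ell_j$. The layers $6ni+1$ for $0\leq i\leq n$ have one node each. Between the nodes of layers $6n(i-1)+1$ and $6ni+1$, put three internally disjoint paths, one for each literal occurrence $o$ in clause $i$. Continue with a single path up to the last layer.

The path of $o$ has $3n$ nodes in even layers. Name them $(o,o')$, where $o'$ ranges over all occurrences.

Turn the edges into $\mathsf{next}$-facts. Give each node of layer $i$ the label $B_0$ and a private tree witness for the $i$-th word of level $j-1$. Add a fresh element $x$ with a $\mathsf{down}$-edge to the first node, and the fact $\alpha=A_0(x)$. Finally, identify $(o,o')$ with $(o',o)$ whenever $o,o'$ are complementary occurrences in different clauses.

The fact $\alpha$ lies in a minimal support exactly when adding it to some conflict-free $S\subseteq D\setminus\{\alpha\}$ creates a conflict. As $x$ has no incoming edge, this means that $x$ carries a word in $S$.

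A satisfying assignment selects one true occurrence per clause. The corresponding path contains no identified pair, so it yields a tree witness $S$ for $x$.

Conversely, suppose that $x$ carries a word in a conflict-free $S$. The first node forces this word to have level $j$, and its $i$-th cell is the image of a node of layer $i$. Every edge has an end in an odd layer, where no identification was made. So these nodes form a path in the layered graph. The cells carry distinct words and are therefore distinct elements. Hence the path selects one occurrence per clause, no two of them complementary. ∎

*Proof of Theorem 13.* By Lemma 15, on databases with fewer than $2^{\ell_j}$ facts, all minimal supports can be found by examining $2^{O(\ell_j^3)}$ subsets. Suppose that 3SAT reduces to $\mathrm{SVC}^w_Q$ in time $n^c$. For $n=\lfloor2^{\ell_j/(2c)}\rfloor$, every oracle call can then be answered in time $2^{O(\log^3n)}$. A clocked simulation of the reduction is correct for infinitely many $n$, contradicting (H).

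Suppose instead that $\mathrm{SVC}^w_Q$ is in FP. As $w$ is positive, a score is non-zero exactly when the fact belongs to a minimal support. For each $j$, Lemma 16 then decides 3SAT in polynomial time for the largest $n$ with $6n^2<\ell_j$. This again contradicts (H). ∎

## 7 Conclusion and Future Work

Assuming FPT ≠ #W[1], rewritability characterizes the monotone queries for which all WSMS with tractable weights can be computed in polynomial time. Under the assumptions of Theorems 10 and 13, the other side of this frontier contains problems that are not #P-hard, both in a standard description logic and in plain Datalog.

Two questions remain. The first is whether Theorem 3 holds, for all monotone queries, with the single measure $\mathrm{SVC}^{\mathsf{ms}}$ in place of a size-revealing one. Our proof needs to separate supports of different sizes. The second is whether Datalog has a counterexample under a weaker hypothesis than (H).

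## References

- Amarilli, A., and Ceylan, İ. İ. 2022. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *LMCS* 18(1).
- Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2025a. Shapley revisited: Tractable responsibility measures for query answers. *PODS*. arXiv:2503.22358.
- Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2025b. Tractable responsibility measures for ontology-mediated query answering. *KR*. arXiv:2507.23191.
- Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2026a. Responsibility measures for conjunctive queries with negation. arXiv:2601.04868.
- Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2026b. How hard is it to decide if a fact is relevant to a query? arXiv:2604.22422.
- Chen, H., and Mengel, S. 2016. Counting answers to existential positive queries: A complexity classification. *PODS*.
- Curticapean, R., and Marx, D. 2014. Complexity of counting subgraphs: Only the boundedness of the vertex-cover number counts. *FOCS*.
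- Curticapean, R.; Dell, H.; and Marx, D. 2017. Homomorphisms are a good basis for counting small subgraphs. *STOC*.
- Curticapean, R.; Dell, H.; and Roth, M. 2017. Counting edge-injective homomorphisms and matchings on restricted graph classes. *STACS*.
- Dalmau, V., and Jonsson, P. 2004. The complexity of counting homomorphisms seen from the other side. *Theoretical Computer Science* 329.
- Ding, G. 1992. Subgraphs and well-quasi-ordering. *Journal of Graph Theory* 16(5).
- Erdős, P., and Sachs, H. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* 12.
- Gabow, H. N.; Maheshwari, S. N.; and Osterweil, L. J. 1976. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2(3).
- Ladner, R. E. 1975. On the structure of polynomial time reducibility. *JACM* 22(1).
- Livshits, E.; Bertossi, L.; Kimelfeld, B.; and Sebag, M. 2021. The Shapley value of tuples in query answering. *LMCS* 17(3).
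- Lovász, L. 1967. Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18.
- Lutz, C., and Wolter, F. 2017. The data complexity of description logic ontologies. *LMCS* 13(4).
- Roth, M.; Schmitt, J.; and Wellnitz, P. 2021. Detecting and counting small subgraphs, and evaluating a parameterized Tutte polynomial: Lower bounds via toroidal grids and Cayley graph expanders. *ICALP*.
- Stockmeyer, L. J. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.
- Thapa, R. B., and Staab, S. 2026. Causality and minimal supports in recursive Datalog. arXiv:2607.16443.
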